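# THE EXPONENT 3/2 FOR LINEAR COMPLEMENTARITY PROBLEMS WITH A STABLE ERROR BOUND IN HIGH p-NORMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov [LMRS92] proved that the square root of the implicit Lagrangian is a local error bound for the linear complementarity problem (LCP), equivalent to the natural residual. They asked whether this bound can lead to new algorithms. We study the number of matrix–vector products needed to reduce the residual, as a function of the error bound constant $\kappa$. We assume that the matrix has $p$-norm at most 1, that the bound persists under perturbations of the constant vector, and that the starting point lies well within its range of validity. No monotonicity is assumed. For $2\le p<\infty$, we give a descent method that halves the residual with $O(p^{3/2}\kappa^{3/2+1/(2p-2)})$ products in every dimension. We also show that, for large $\kappa/p$, every deterministic method needs $\Omega((\kappa/p)^{3/2})$ products on some such problem. Thus the optimal exponent of $\kappa$ tends to $3/2$ as $p\to\infty$. In the maximum norm, the method solves every P-matrix LCP of order $n$, from any starting point, with $O(\kappa^{3/2}\ln(2n\kappa))$ passes over the data per digit of accuracy. The lower bound is for finite $p$, and its matrices are not P-matrices.

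**KEY WORDS.** Error bound, linear complementarity problem, P-matrix, first-order method, oracle complexity.

## 1 Introduction

Given an $n\times n$ matrix $Q$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for $x\in\Re^n$ such that

$$x\ge0,\qquad F(x):=Qx+q\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

We write $P(q)$ for its solution set and

$$r(x,q)=\|\min\{x,Qx+q\}\|$$

for its natural residual, abbreviated to $r(x)$ when $q$ is fixed. If $P(q)$ is nonempty, there are constants $\kappa,\delta>0$ such that $dist(x,P(q))\le\kappa r(x)$ whenever $r(x)\le\delta$ [Rob81, LuT92]. In [LMRS92], the differentiable implicit Lagrangian $M(x,\alpha)$ of [MaS93] was shown to satisfy, in the Euclidean norm,

$$2(\alpha-1)r^2(x)\le M(x,\alpha)\le2\alpha(\alpha-1)r^2(x),\qquad \alpha>1.$$

That paper closes by asking whether the resulting error bound can be used to design algorithms.

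We take up a quantitative form of this question: how fast can an LCP be solved, in terms of $\kappa$, from products with $Q$ and $Q^T$? For linear equations in the Euclidean norm, steepest descent on the squared residual needs order $\kappa^2$ products. Conjugate gradients need order $\kappa$, which is optimal (see [DEM26]). For a nonmonotone LCP, the squared residual is in general nonconvex. Moreover, the gradient inequality usually used to prove linear convergence for smooth nonconvex functions does not by itself permit acceleration [YFL22].

Our hypothesis is that the error bound survives changes in $q$. Distances, residuals and matrix norms are all measured in one $p$-norm.

**Definition 1.1.** The LCP (1.1) has a *stable error bound* with constants $\kappa\ge1$ and $\delta\in(0,\infty]$ if

$$dist(x,P(q'))\le\kappa\,r(x,q')\quad\text{whenever}\quad \|q'-q\|\le\delta\ \text{ and }\ r(x,q')\le\delta. \tag{1.2}$$

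The distance to the empty set is infinite.

This is a quantitative form of the regularity studied in [DoR96]. It holds with $\delta=\infty$ for every P-matrix [MaP90, ChX06]. It also holds, for some $\delta>0$, if $Q$ is nondegenerate, $P(q)$ is nonempty, and every solution is strictly complementary. Indeed, points of small residual are then close to $P(q)$ by [LMRS92, Theorem 5.3], and the residual map is affine and invertible near each solution.

Let $\mathcal L_p(\kappa)$ consist of all triples $(Q,q,x^0)$, of any dimension, such that $\|Q\|_p\le1$ and (1.2) holds in the $p$-norm for some $\delta\ge3r(x^0)$. An algorithm is given $q$ and $x^0$, and may request $Qv$ or $Q^Tv$ for arbitrary vectors $v$. Let $\mathcal N_p(\kappa)$ be the least worst-case number of products with which a deterministic algorithm finds $x$ satisfying $r(x)\le r(x^0)/2$ on this class. Our main result is

$$c\,p^{-3/2}\kappa^{3/2}\ \le\ \mathcal N_p(\kappa)\ \le\ C\,p^{3/2}\kappa^{\frac32+\frac1{2(p-1)}},\qquad 2\le p<\infty,\quad\kappa\ge Cp, \tag{1.3}$$

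with absolute constants $c,C>0$. Hence the exponent 2 can be beaten for every $p>2$, while no exponent below $3/2$ is possible for any $p$ in this range. For $p=\ln\kappa$, the two bounds agree up to logarithmic factors. The method also gives a running time of order $\kappa^{3/2}$ times the size of the data, up to logarithms, for every P-matrix LCP in the maximum norm.

Linear convergence of descent on the implicit Lagrangian was proved under strong monotonicity in [MaS99]. Projection methods for nonmonotone LCPs are studied in [AlL22]. Interior point methods [KMNY91, MVV26] cover all P-matrices, but they solve linear systems and their iteration bounds contain powers of $n$. We know of no earlier method for general P-matrices whose product count is subquadratic in $\kappa$ and free of powers of $n$.

Section 2 introduces a merit function and shows that (1.2) allows long descent steps. Section 3 computes these steps and proves the upper bound in (1.3). Section 4 treats the maximum norm and P-matrices. Section 5 proves the lower bound, and Section 6 records the limits of the results.

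Minima, absolute values, powers and the plus function $(\cdot)_+$ act componentwise on vectors, with $0^0=1$. The complement of an index set $I$ is $\tilde I$, and $\mathrm{Id}$ is the identity matrix. A norm without a subscript is the $p$-norm. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

## 2 Some Basic Properties of a Merit Function

In Sections 2 and 3, we assume that $2\le p<\infty$, that $\|Q\|\le1$, and that (1.2) holds. Define

$$\Phi(x)=\|(-x)_+\|^p+\|(-F(x))_+\|^p+\|(\min\{x,F(x)\})_+\|^p,\qquad \phi(x)=\Phi(x)^{1/p}.$$

Comparing one component at a time gives

$$r(x)^p\le\Phi(x)\le2r(x)^p. \tag{2.1}$$

Only the last term of $\Phi$ is nonconvex. As in successive linearization methods [Man97], we replace each minimum by its active branch. Fix $x$, let $I=\{i\mid x_i\le F_i(x)\}$, and define $a\in\Re^{3n}$, a $3n\times n$ matrix $A$, and a function $f$ by

$$a+Az=\big(-(x+z),\ -F(x+z),\ (x+z)_I,\ F_{\tilde I}(x+z)\big),\qquad f(z)=\|(a+Az)_+\|^p. \tag{2.2}$$

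**Lemma 2.1.** The function $f$ is convex and continuously differentiable. Moreover, $f(0)=\Phi(x)$, $f(z)\ge\Phi(x+z)$ for all $z$, and $\|A\|\le2$.

**Proof.** The statements about $f$ follow from its definition. Also $\|Az\|^p\le2\|z\|^p+2\|Qz\|^p\le2^p\|z\|^p$. **Q.E.D.**

The next lemma is the only use of the error bound in the analysis of the method.

**Lemma 2.2.** If $2\phi(x)\le\delta$, there is a vector $d$ such that

$$\|d\|\le3\kappa\phi(x),\qquad (a+Ad)_j\le0\ \text{ whenever }a_j>0.$$

**Proof.** Write $w=F(x)$ and $\phi=\phi(x)$. Let

$$(\bar x_i,\bar w_i)=(0,(w_i)_+)\ \text{ for }i\in I,\qquad (\bar x_i,\bar w_i)=((x_i)_+,0)\ \text{ for }i\in\tilde I.$$

Then $\|\bar x-x\|^p+\|\bar w-w\|^p=\phi^p$. The vector $\bar q=\bar w-Q\bar x$ satisfies $\bar x\in P(\bar q)$ and $\|\bar q-q\|\le2\phi$.

For $0<t\le1$, put $q^t=(1-t)\bar q+tq$. Then $\|q^t-q\|\le\delta$ and $r(\bar x,q^t)\le2t\phi\le\delta$. By (1.2), some $x^t\in P(q^t)$ satisfies $\|x^t-\bar x\|\le2\kappa t\phi$. Define $y$ by $x^t=(1-t)\bar x+ty$. Then

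$$Qx^t+q^t=(1-t)\bar w+tF(y),\qquad \|y-x\|\le2\kappa\phi+\phi\le3\kappa\phi.$$

Take $t$ so small that every positive component of $(\bar x,\bar w)$ remains positive in $(x^t,Qx^t+q^t)$.

If $x_i<0$, then $\bar x_i=0$, and $x_i^t\ge0$ gives $y_i\ge0$. If $i\in I$ and $x_i>0$, then $\bar w_i>0$. Complementarity gives $x_i^t=\bar x_i=0$, so $y_i=0$. In the same way, $w_i<0$ implies $F_i(y)\ge0$, while $i\in\tilde I$ and $w_i>0$ imply $F_i(y)=0$. These cases cover all positive components of $a$, so $d=y-x$ has the required properties. **Q.E.D.**

We now set

$$\eta=\kappa^{-p/(p-1)},\qquad \rho=\frac{\eta^{1/p}}{8p}=\frac{\kappa\eta}{8p}. \tag{2.3}$$

**Lemma 2.3.** If $2\phi(x)\le\delta$, then

$$\min\{f(z)\mid\|z\|\le\rho\phi(x)\}\le(1-\eta/50)\,\Phi(x).$$

**Proof.** Let $z=td$, where $t=\eta/(24p)$ and $d$ is given by Lemma 2.2. Then $\|z\|\le\rho\phi(x)$. If $a_j>0$, then $(a+Az)_j\le(1-t)a_j$. Otherwise $(a+Az)_j\le|(Az)_j|$. Therefore

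$$f(z)\le\big((1-t)^p+(2\rho)^p\big)\Phi(x).$$

Finally, $(1-t)^p\le e^{-\eta/24}\le1-\eta/25$ and $(2\rho)^p=\eta/(4p)^p\le\eta/64$. **Q.E.D.**

For $p=2$, this step has relative length of order $1/\kappa$ and reduces $\Phi$ by a fraction of order $1/\kappa^2$. For $p\ge\ln\kappa$, it has length of order $1/p$ and reduces $\Phi$ by a fraction of order $1/\kappa$.

## 3 A New Descent Method

We compute the step by an accelerated method for $f$. Accelerated convex solves inside a nonconvex outer iteration are a familiar device (see [DrP19]). The difficulty here is to obtain the accelerated rate in a $p$-norm without dependence on $n$.

After dividing $a$ and $z$ by $\phi(x)$, we may assume that $\|a_+\|=1$. Let $\mathcal B$ be a compact convex set containing 0. Let $0\le\psi_0\le\psi_1\le\cdots$ be differentiable convex functions with $\psi_0(0)=0$. We use the following dual averaging form of Nesterov's method (see [Nes05, ENV20]). Start from $y^0=z^0=0$. For $k=1,\dots,T$, put $\tau_k=2/(k+1)$ and

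$$\begin{aligned}
\xi^k&=(1-\tau_k)y^{k-1}+\tau_kz^{k-1},\qquad l_k(z)=f(\xi^k)+\langle\nabla f(\xi^k),z-\xi^k\rangle,\\
z^k&\in\arg\min_{z\in\mathcal B}\ \Psi_k(z),\qquad\qquad\quad\ \ \Psi_k=\psi_k+\textstyle\sum_{i\le k}i\,l_i,\\
y^k&=(1-\tau_k)y^{k-1}+\tau_kz^k.
\end{aligned}\tag{3.1}$$

Each iteration uses one product with $Q$ and one with $Q^T$. Write

$$\Delta^k=z^k-z^{k-1},\qquad D_\psi(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle.$$

**Lemma 3.1.** Suppose $h\ge0$ and $a+Az^k\le h$ for $0\le k\le T$. Then, for every $v\in\mathcal B$,

$$\frac{T(T+1)}2\big(f(y^T)-f(v)\big)\le\psi_T(v)+p^2\sum_{k=1}^T\sum_jh_j^{p-2}(A\Delta^k)_j^2-\sum_{k=1}^TD_{\psi_{k-1}}(z^k,z^{k-1}). \tag{3.2}$$

**Proof.** Let $\alpha_k=k(k+1)/2$. The points $\xi^k$ and $y^k$ are convex combinations of $z^0,\dots,z^k$. Also $y^k-\xi^k=\tau_k\Delta^k$ and $\alpha_k\tau_k^2\le2$. Taylor's formula for $t\mapsto t_+^p$, followed by $l_k\le f$, gives

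$$\alpha_kf(y^k)\le\alpha_{k-1}f(y^{k-1})+k\,l_k(z^k)+p^2\sum_jh_j^{p-2}(A\Delta^k)_j^2.$$

Since $z^{k-1}$ minimizes $\Psi_{k-1}$ on $\mathcal B$ and $\psi_k\ge\psi_{k-1}$,

$$k\,l_k(z^k)\le\Psi_k(z^k)-\Psi_{k-1}(z^{k-1})-D_{\psi_{k-1}}(z^k,z^{k-1}).$$

Sum over $k$, and use $\Psi_0(z^0)=0$ and $\Psi_T(z^T)\le\alpha_Tf(v)+\psi_T(v)$. **Q.E.D.**

Following an idea of [ENV20], we let the movement of the iterates determine the metric. Our rule is adapted to the $p$-norm. Put $m=p/2$, $s_0=\sqrt{8p}\,\rho$ and $\Lambda=12p^3s_0^{2-p}$. Let $\sigma^k=\sum_{i=1}^k(\Delta^i)^2$, with $\sigma^k=0$ for $k\le0$, and define

$$\mathcal B=\{z\mid\|z\|\le\rho\},\qquad \psi_k(z)=\Lambda\sum_i\Big(3(\sigma_i^{k-1})^{m-1}z_i^2+4(8p)^{m-1}|z_i|^p\Big). \tag{3.3}$$

Finding $z^k$ is then a separable convex problem with one constraint. It requires no products.

**Lemma 3.2.** Suppose $\|a_+\|=1$ and $2(p-2)\rho T^{1/p}\le1$. With the choice (3.3),

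$$f(y^T)\le\min_{\mathcal B}f+360\,p^3\rho^2/T^2.$$

**Proof.** Let $s=\|(\sigma^T)^{1/2}\|$, where the superscript $T$ is the iteration index. We bound the three terms on the right of (3.2) in terms of $s$. First, Hölder's inequality gives

$$\psi_T(v)\le\Lambda\rho^2(3s^{p-2}+4s_0^{p-2}). \tag{3.4}$$

Next, take $h=a_++\max_k|Az^k|$. Then $\|h\|\le1+2\rho T^{1/p}$, so $\|h\|^{p-2}\le3$. We also have the Marcinkiewicz–Zygmund inequality

$$\Big\|\Big(\sum_k(A\Delta^k)^2\Big)^{1/2}\Big\|\le\|A\|\,s\le2s.$$

To verify it, apply $\|Aw\|^p\le\|A\|^p\|w\|^p$ to $w=\sum_kg_k\Delta^k$, with independent standard normal $g_k$, and take expectations. Hölder's inequality now yields

$$p^2\sum_k\sum_jh_j^{p-2}(A\Delta^k)_j^2\le12p^2s^2. \tag{3.5}$$

For the last term, fix a coordinate and denote its entries by $\sigma_k$ and $\Delta_k$, with $\Delta_0=0$. Let $t_k=\Delta_{k-1}^2+\Delta_k^2$. If $t_k\le\sigma_{k-2}/m$, then $\sigma_k^{m-1}\le3\sigma_{k-2}^{m-1}$. Otherwise $\sigma_k\le pt_k$, and

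$$\sigma_k^{m-1}\Delta_k^2\le p^{m-1}t_k^m\le(2p)^{m-1}(|\Delta_{k-1}|^p+|\Delta_k|^p).$$

Since $\sigma_k^m-\sigma_{k-1}^m\le m\sigma_k^{m-1}\Delta_k^2$, it follows that

$$\sigma_T^m\le m\sum_k\Big(3\sigma_{k-2}^{m-1}\Delta_k^2+2(2p)^{m-1}|\Delta_k|^p\Big).$$

Clarkson's inequality implies $D_{|\cdot|^p}(t',t)\ge2^{1-p}|t'-t|^p$. Also $4(8p)^{m-1}2^{1-p}=2(2p)^{m-1}$. Summing over the coordinates, we obtain

$$\sum_kD_{\psi_{k-1}}(z^k,z^{k-1})\ge2\Lambda s^p/p. \tag{3.6}$$

*Case 1: $s\ge s_0$.* The right sides of (3.4) and (3.5) are each at most $\Lambda s^p/p$. By (3.6), the right side of (3.2) is nonpositive.

*Case 2: $s<s_0$.* The right sides of (3.4) and (3.5) add up to at most $(84+96)p^3\rho^2$.

In both cases, (3.2) gives the assertion. **Q.E.D.**

**Theorem 3.1.** Let $2\le p<\infty$, $(Q,q,x^0)\in\mathcal L_p(\kappa)$ and $0<\varepsilon<1$. A point with $r(x)\le\varepsilon r(x^0)$ can be found deterministically with

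$$O\Big(p^{3/2}\kappa^{\frac32+\frac1{2(p-1)}}\ln(2/\varepsilon)\Big)$$

products with $Q$ and $Q^T$.

**Proof.** Let $T=\lceil25\sqrt p\,\eta^{1/p-1/2}\rceil$. At the current point $x$, stop if $\Phi(x)=0$. Otherwise form (2.2), divide $a$ by $\phi(x)$, run (3.1) with (3.3), and replace $x$ by $x+\phi(x)y^T$.

We have $T\eta\le26\sqrt p$, and hence

$$2(p-2)\rho T^{1/p}\le\frac{p-2}{4p}(26\sqrt p)^{1/p}\le1.$$

For $p\ge3$, the last step uses $26\sqrt p\le4^p$. For $p\le3$, the middle expression is at most $\sqrt{46}/12$. Thus Lemma 3.2 applies, and its error term is at most $\eta/100$.

By (2.1), $2\phi(x^0)\le3r(x^0)\le\delta$. Lemmas 2.1 and 2.3 therefore show inductively that each outer step multiplies $\Phi$ by at most $1-\eta/100$. By (2.1) again, $\lceil100\eta^{-1}\ln(2\varepsilon^{-p})\rceil$ outer steps suffice. Each uses at most $2T+1$ products, and

$$\eta^{1/p-3/2}=\kappa^{3/2+1/(2p-2)}.$$

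This gives the stated count. **Q.E.D.**

The constant $\kappa$ need not be known. One may restart from $x^0$ with a doubled guess whenever the target is missed within the predicted number of steps. This changes the cost by a constant factor.

## 4 The Maximum Norm and P-Matrices

In the maximum norm, the inner iteration can be made explicit, and we can count all the work. We first record the effect of scaling. For real $s,t$ and $L\ge1$,

$$|\min\{s,t\}|/L\le|\min\{s,t/L\}|\le|\min\{s,t\}|. \tag{4.1}$$

Consequently, if $(Q,q)$ satisfies (1.2) with constants $(\kappa,\delta)$, then $(Q/L,q/L)$ satisfies it with constants $(L\kappa,\delta/L)$.

Let $nz(Q)$ be the number of nonzero entries of $Q$, and let $r_\infty$ be the residual in the maximum norm. We count an arithmetic operation, a comparison or a real power as one operation.

**Theorem 4.1.** Suppose $\|Q\|_\infty\le1$ and (1.2) holds in the maximum norm with $\delta\ge27r_\infty(x^0)$. For $0<\varepsilon<1$, a point with $r_\infty(x)\le\varepsilon r_\infty(x^0)$ can be found in

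$$O\big((n+nz(Q))\,\kappa^{3/2}\ln(2n\kappa)\ln(2/\varepsilon)\big) \tag{4.2}$$

operations.

**Proof.** Let $p=\max\{2,\ln(3n\kappa)\}$. In dimensions up to $3n$, we have $\|\cdot\|_\infty\le\|\cdot\|_p\le3\|\cdot\|_\infty$. By (4.1), the triple $(Q/3,q/3,x^0)$ belongs to $\mathcal L_p(9\kappa)$. It suffices to reduce its residual by the factor $\varepsilon/9$. Define $\eta$ and $\rho$ by (2.3), with $9\kappa$ in place of $\kappa$. Then $1/\eta=O(\kappa)$.

We use the outer iteration of Theorem 3.1, but replace (3.3) by

$$\mathcal B=[-\rho,\rho]^n,\qquad \psi_k(z)=\sum_iW_iz_i^2,\qquad W_i=p^2\sum_j|A_{ji}|h_j^{p-2},\qquad h_j=(a_j)_++\rho.$$

Weights of this kind are used for convex maximum norm problems in [She17]. The box contains the ball of Lemma 2.3, and each component of $z^k$ is obtained by clipping a number to $[-\rho,\rho]$.

Every row of $A$ has 1-norm at most 1. Thus $a+Az\le h$ on $\mathcal B$, and $(A\Delta)_j^2\le\sum_i|A_{ji}|\Delta_i^2$. The last two terms of (3.2) therefore have a nonpositive sum. Moreover,

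$$\sum_iW_i\le p^2(3n)^{2/p}\|h\|_p^{p-2}\le9p^2(1+3\rho)^{p-2}\le14p^2.$$

It follows that

$$f(y^T)-\min_{\mathcal B}f\le28p^2\rho^2/T^2\le1/T^2.$$

So $T=\lceil10\eta^{-1/2}\rceil$ again gives the factor $1-\eta/100$ per outer step. There are $O(p\eta^{-3/2}\ln(2/\varepsilon))$ inner iterations in all, each costing $O(n+nz(Q))$ operations. **Q.E.D.**

**Corollary 4.1.** Let $Q$ be a P-matrix, scaled so that $\|Q\|_\infty\le1$, and let

$$\kappa=\max\big\{\|(\mathrm{Id}-D+DQ)^{-1}\|_\infty\ \big|\ D\text{ diagonal},\ 0\le D_{ii}\le1\big\}.$$

For every $q$ and $x^0$, the number of operations in (4.2) suffices to find $x$ such that

$$\|x-x^*\|_\infty\le\kappa\, r_\infty(x)\le\varepsilon\kappa\,r_\infty(x^0),$$

where $x^*$ is the unique solution.

**Proof.** For a suitable such $D$, we have $\min\{x,F(x)\}=(\mathrm{Id}-D+DQ)(x-x^*)$ [ChX06]. This holds for every $q$, so (1.2) holds with $\delta=\infty$. Apply Theorem 4.1. **Q.E.D.**

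For comparison, the interior point method of [MVV26] reduces the complementarity gap by a constant factor with

$$O\big(\min\{\sqrt n(1+\hat\kappa),\ n^{9/8}\sqrt{1+\hat\kappa}\}\big)$$

linear system solves. Here $\hat\kappa$ is the handicap of $Q$, a different parameter, and neither bound is claimed to dominate the other. The bound (4.2) requires no linear system solves and is nearly linear in the size of the data.

## 5 A Lower Bound

We now show that the exponent $3/2$ cannot be reduced on the class $\mathcal L_p(\kappa)$.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that $\mathcal N_p(\kappa)\ge c(\kappa/p)^{3/2}$ whenever $2\le p<\infty$ and $\kappa\ge Cp$.

The test problem has $K=\ell^2$ stages. A stage starts only after a signal from the preceding stage has crossed a linear chain of length proportional to $\ell$. An algorithm must therefore uncover about $\ell^3$ links in succession. All chains occupy the same coordinates, along independent directions. As a result, a unit residual disturbs their outputs by only $O(\ell)$ in the Euclidean norm, and hence by $O(K)$ in total. This keeps $\kappa$ of order $pK$.

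The use of a resisting oracle goes back to [NeY83]. Combinations of linear chains and nonconvex links occur in [CDHS21, YFL22]. Here two further matters need attention: an LCP cannot be hidden by a rotation, and (1.2) must be verified for all perturbations.

### 5.1 The Test Problem

The notation of this section is independent of Sections 2–4. Let $\ell\ge8$ be an integer and $K=\ell^2$. Let $\delta$ be a sufficiently small absolute constant, and put $\nu=\delta/12$. The constants in $O(\cdot)$ do not depend on $\delta$.

A *block* is a vector $X\in\Re^N$, viewed as a random variable on $\{1,\dots,N\}$ with the uniform distribution. We write $\mathbb EX$ for its mean and $|X|_p=(\mathbb E|X|^p)^{1/p}$. A scalar added to a block is added to every entry. The unknown $x$ consists of two scalars $\lambda,\zeta$, a block $Y$, and blocks $X_k^1,\dots,X_k^4$ for $1\le k\le K$. We use the norm

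$$\|x\|^p=|\lambda|^p+|\zeta|^p+|Y|_p^p+\sum_{k,i}|X_k^i|_p^p.$$

Multiplying the block components of both $x$ and $F(x)$ by $N^{-1/p}$ gives an equivalent LCP in the ordinary $p$-norm.

The problem depends on blocks $u_1,\dots,u_{K+1}$ and $v_{kt}$, where $1\le k\le K$ and $1\le t\le3\ell$. We call them *directions*. The family of directions is *exact* if its members are independent and each takes the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. For $a\in\Re^{3\ell K}$, put

$$Va=2^{-1/2}\sum_{k,t}a_{kt}v_{kt},\qquad (V^*Y)_{kt}=2^{-1/2}\,\mathbb E(v_{kt}Y).$$

For an exact family, $V^*$ annihilates constants. Orthogonality and Hoeffding's inequality give

$$V^*V=\mathrm{Id},\qquad \|V^*Y\|_2\le|Y|_2\le|Y|_p,\qquad |Va|_p=O(\sqrt p)\|a\|_2. \tag{5.1}$$

The chains are defined by the linear maps

$$(Sa)_{kt}=(1-1/\ell)\,a_{k,t-1},\qquad (Jc)_{kt}=\begin{cases}\ell^{-3/2}c_k,&t\le\ell,\\0,&t>\ell,\end{cases}\qquad (Ua)_k=\frac1{\mu\sqrt\ell}\sum_{t>2\ell}a_{kt},$$

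where $a_{k0}=0$ and

$$\mu=\ell^{-2}\sum_{s\le\ell}\ \sum_{t>2\ell}(1-1/\ell)^{t-s}\in[1/64,1].$$

Direct calculation gives

$$\|S\|_2\le1-1/\ell,\qquad \|J\|_2=1/\ell,\qquad \|U\|_2\le64,\qquad U(\mathrm{Id}-S)^{-1}J=\mathrm{Id}. \tag{5.2}$$

Write $[X]_k=\frac34\mathbb E(u_kX)$. We define the following linear functions of $x$:

$$\begin{gathered}
b_0=\lambda,\qquad b_k=[X_k^4]_{k+1},\qquad c_k=b_{k-1}+[X_k^1]_k,\qquad \gamma_k=\tfrac32\mathbb EX_k^1,\\
y=UV^*Y,\qquad f_k=2[X_k^2]_{k+1}-y_k,\qquad g_k=f_k-[X_k^3]_{k+1}.
\end{gathered}\tag{5.3}$$

Let $F(x)=Qx+q=x-\Theta(x)$, where the components of $\Theta$ are as follows. The constant $H>0$ will be chosen last.

| Component | Value of $\Theta(x)$ |
|---|---|
| $X_k^1$ | $c_ku_k-8$ |
| $X_k^2$ | $y_ku_{k+1}$ |
| $X_k^3$ | $f_ku_{k+1}-2\gamma_k$ |
| $X_k^4$ | $g_ku_{k+1}-8$ |
| $Y$ | $H+V(SV^*Y+Jc)$ |
| $\lambda$ | $\lambda+\nu-\frac\nu K(\lambda+\sum_k\gamma_k)$ |
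| $\zeta$ | $\zeta-1+\frac\nu K\sum_k\gamma_k$ |

The starting point $x^0$ has $Y=H$ and all other components zero. Neither $q$ nor $x^0$ depends on the directions. If the directions have mean zero, the only nonzero residual component at $x^0$ is $\min\{0,-\nu\}$, so $r(x^0)=\nu$.

For an exact family, each sequence in (5.3) has $p$-norm $O(\|x\|)$. Also $\|Jc\|_2\le\sqrt K\|c\|_p/\ell=\|c\|_p$. Together with (5.1), this shows that

$$\|Q\|=O(\sqrt p). \tag{5.4}$$

### 5.2 Sensitivity of the Test Problem

In this subsection, the family is exact. We study the equation

$$x=(\Theta(x)+\pi)_++R. \tag{5.5}$$

It says that $R$ is the residual vector at $x$ when $q$ is replaced by $q-\pi$. We begin with a single block.

**Lemma 5.1.** Let $u$ be a direction, let $s,t$ be scalars, and let $\pi,R$ be blocks. Put

$$X=(su-2t+\pi)_++R,\qquad h=\tfrac34\mathbb E(uX),\qquad \bar h=\tfrac32\mathbb EX.$$

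(a) Up to errors $O(|\pi|_p+|R|_p)$,

$$h=(s-t)_+-\tfrac12(-s-2t)_+,\qquad \bar h=(s-t)_++(-s-2t)_+.$$

(b) Take a second set of data $s',t',\pi',R'$, and let $\Delta$ denote differences. Suppose $|\pi|_p$, $|\pi'|_p$, $\Delta s$ and $\Delta t$ are $O(\delta)$. There are $\chi^+,\chi^-\in[0,1]$ such that, up to errors $O(|\Delta\pi|_p+|\Delta R|_p)$,

$$\Delta h=\chi^+(\Delta s-\Delta t)+\tfrac12\chi^-(\Delta s+2\Delta t),\qquad \Delta\bar h=\chi^+(\Delta s-\Delta t)-\chi^-(\Delta s+2\Delta t).$$

Moreover, $\chi^+=O(\delta)$ if $s-t\le-1$, $\chi^+=1-O(\delta)$ if $s-t\ge1$, and $\chi^-=O(\delta)$ if $s+2t\ge1$.

**Proof.** Let $X^+$ and $X^-$ be the averages of $X$ on $\{u=2\}$ and $\{u=-1\}$. Then $h=\frac12(X^+-X^-)$ and $\bar h=\frac12X^++X^-$. Part (a) follows because $(\cdot)_+$ is nonexpansive.

For (b), write

$$\Delta X=\chi\,(u\Delta s-2\Delta t+\Delta\pi)+\Delta R,\qquad \chi\in[0,1]^N,$$

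and let $\chi^\pm$ be the averages of $\chi$ on the same two sets. In each of the three stated cases, $\chi$ has the indicated value 0 or 1 on the relevant set, except where $|\pi|+|\pi'|\ge1/2$. By Markov's inequality, this event has probability $O(\delta)$. **Q.E.D.**

Let $\hat x$ denote $x$ with $\zeta$ replaced by zero.

**Lemma 5.2.** Suppose (5.5) holds.

(a) We have $\|\hat x-x^0\|\le C_*(1+\|\pi\|+\|R\|)$, where $C_*$ depends only on $\ell$, $p$ and $\delta$.

(b) Suppose also that $\|\pi\|,\|R\|\le\delta$ and that $H$ is sufficiently large in terms of $\ell,p,\delta,N$. Then $\zeta=R_\zeta$ and

$$y=c+e,\qquad e:=U(\mathrm{Id}-S)^{-1}V^*(\pi_Y+R_Y),\qquad \|e\|_1\le64K|\pi_Y+R_Y|_p. \tag{5.6}$$

Furthermore, the following hold for $1\le k\le K$, up to errors $O(\delta)$:

$$\begin{gathered}
c_k\ge0,\qquad b_{k-1}=\min\{c_k,4\},\qquad \gamma_k=(c_k-4)_+,\\
f_k=(y_k)_+,\qquad g_k=\min\{f_k,\gamma_k\},\qquad b_k=(g_k-4)_+.
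\end{gathered}\tag{5.7}$$

In particular, if $c_k\le3$, then $c_i=O(\delta)$ for all $i>k$.

**Proof.** (a) Let $\varphi=1+\|\pi\|+\|R\|$. Call a quantity bounded if its size is at most $\varphi$ times a constant depending on $\ell,p,\delta$. The $\zeta$ component of (5.5) reads

$$\min\Big\{\zeta,\ 1-\frac\nu K\sum_k\gamma_k-\pi_\zeta\Big\}=R_\zeta. \tag{5.8}$$

Hence $\sum_k\gamma_k\le K\varphi/\nu$. Lemma 5.1(a) gives $\gamma_k\ge|c_k|-8-O(\varphi)$. Thus $c$ is bounded, and so are $X_k^1$, $\gamma_k$ and $\lambda=c_1-[X_1^1]_1$.

Let $a=V^*Y=V^*(Y-H)$. Componentwise,

$$|Y-H-R_Y|\le|V(Sa+Jc)+\pi_Y|.$$

By (5.1) and (5.2), it follows that $\|a\|_2\le(1-1/\ell)\|a\|_2+\|Jc\|_2+\varphi$. Thus $a$, $Y-H$ and $y$ are bounded. The same then follows successively for $X_k^2,f_k,X_k^3,g_k$ and $X_k^4$.

(b) By (a), the entries of $V(Sa+Jc)+\pi_Y$ are bounded independently of $H$. For large $H$, the argument of $(\cdot)_+$ in the $Y$ block is therefore positive. Hence

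$$Y=H+V(Sa+Jc)+\pi_Y+R_Y,\qquad a=(\mathrm{Id}-S)^{-1}\big(Jc+V^*(\pi_Y+R_Y)\big). \tag{5.9}$$

Now (5.6) follows from (5.2) and $\|e\|_1\le\ell\|e\|_2$.

We next apply Lemma 5.1(a). The first two blocks of stage $k$ give $\gamma_k\ge-O(\delta)$ and the formula for $f_k$. The third and fourth then give the formulas for $g_k$ and $b_k$. Since also $b_0=\lambda\ge-\delta$, we have $b_{k-1}\ge-O(\delta)$ for every $k$. The definition of $c_k$ gives

$$b_{k-1}=\min\{c_k,4\}+\tfrac12(-c_k-8)_++O(\delta).$$

If $c_k\le0$, the right side is at most $c_k/2+O(\delta)$. Therefore $c_k\ge-O(\delta)$, and (5.7) follows.

If $c_k\le3$, then (5.7) gives $c_{k+1}=O(\delta)$. In particular $c_{k+1}\le3$, so the same bound holds for all later indices.

Finally, the $\lambda$ component of (5.5) is

$$\min\Big\{\lambda,\ \frac\nu K\Big(\lambda+\sum_k\gamma_k\Big)-\nu-\pi_\lambda\Big\}=R_\lambda. \tag{5.10}$$

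If the first argument attains the minimum, then $c_1=O(\delta)$, and so every $\gamma_k$ is $O(\delta)$. Whichever argument attains it, we obtain $\frac\nu K\sum_k\gamma_k\le O(\delta)$. The second argument in (5.8) thus exceeds $\delta$, and $\zeta=R_\zeta$. **Q.E.D.**

From now on, $H$ is as in Lemma 5.2(b).

**Lemma 5.3.** Let $(x,\pi,R)$ and $(x',\pi',R')$ satisfy (5.5). Suppose $\pi,\pi',R,R'$ and $x-x'$ all have norm at most $\delta$. Then

$$\|x-x'\|=O(\sqrt p\,K/\delta)\,\Omega,\qquad \Omega:=\|\pi-\pi'\|+\|R-R'\|.$$

**Proof.** Put $d_0=\Delta\lambda$ and $d_k=\Delta c_k$. Let $\omega_k$ be $|\Delta e_k|$ plus the sum of $|\Delta\pi|_p+|\Delta R|_p$ over the four blocks of stage $k$. Set $\omega_0=0$, and write

$$\epsilon_k=\delta|d_k|+\omega_k,\qquad \mathcal E=\sum_{k=0}^K\epsilon_k.$$

Since $e$ is linear in $\pi_Y+R_Y$, (5.6) gives

$$\sum_k\omega_k=O(K\Omega),\qquad \mathcal E=\delta\|d\|_1+O(K\Omega). \tag{5.11}$$

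Each scalar in (5.3) changes by $O(\delta)$, so Lemma 5.1(b) applies to all blocks $X_k^i$. Let $\theta_k$ and $\beta_k$ be the numbers $\chi^+$ for $X_k^1$ and $X_k^4$, and put $\theta_0=\beta_0=1$. The first block gives

$$\Delta\gamma_k=\theta_kd_k+O(\epsilon_k),\qquad \Delta b_{k-1}=(1-\theta_k)d_k+O(\epsilon_k). \tag{5.12}$$

We claim that $\Delta b_k=\beta_kd_k+O(\epsilon_k)$. This is clear for $k=0$. For $k\ge1$, the differences of $y_k,f_k,\gamma_k$ and $g_k$ are all $O(|d_k|+\omega_k)$. The fourth block gives

$$\Delta b_k=(\beta_k+O(\delta))\Delta g_k+O(\omega_k).$$

*Case 1: $g_k\le3$.* Then $\beta_k=O(\delta)$, and the claim follows.

*Case 2: $g_k>3$.* By (5.7), we have $y_k,f_k,\gamma_k\ge2$ and $c_k\ge6$. The first two blocks show that both $\Delta\gamma_k$ and $\Delta f_k$ equal $d_k+O(\epsilon_k)$. In the third block $\chi^-=O(\delta)$, so

$$\Delta g_k=(1-\chi^+)\Delta f_k+\chi^+\Delta\gamma_k+O(\epsilon_k)=d_k+O(\epsilon_k).$$

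This proves the claim.

Combining the claim with (5.12), we obtain

$$\beta_{k-1}d_{k-1}=(1-\theta_k)d_k+O(\epsilon_{k-1}+\epsilon_k),\qquad 1\le k\le K. \tag{5.13}$$

Let $j$ be the largest index with $c_j\ge3$, or let $j=0$ if there is none. For $k\ge1$, (5.7) shows that $c_{k+1}\ge3$ implies $g_k\ge6$ and $c_k\ge9$. Hence $\theta_k$ and $\beta_k$ are $1-O(\delta)$ for $k<j$. For $k>j$, both are $O(\delta)$.

Thus (5.13) gives the following relations, with errors whose absolute values sum to $O(\mathcal E)$:

$$d_k=0\ \text{ if }|k-j|\ge2,\qquad d_{j-1}=(1-\theta_j)d_j,\qquad d_{j+1}=\beta_jd_j.$$

Relations with an index outside $\{0,\dots,K\}$ are omitted. Using (5.12), we conclude that

$$\|d\|_1\le3|d_j|+O(\mathcal E),\qquad \Sigma:=\Delta\lambda+\sum_k\Delta\gamma_k=d_j+O(\mathcal E). \tag{5.14}$$

Taking differences in (5.10) gives

$$|(1-\tau)d_0+\tau\nu\Sigma/K|\le\Omega$$

for some $\tau\in[0,1]$. If $j\ge1$, then $\lambda,\lambda'\ge2$, and we may take $\tau=1$. If $j=0$, we use $1-\tau+\tau\nu/K\ge\nu/K$. In either case,

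$$|d_j|\le K\Omega/\nu+O(\mathcal E).$$

Since $\delta$ is small, (5.11) and (5.14) now give $\|d\|_1=O(K\Omega/\delta)$.

It remains to recover the blocks. By (5.5), $|\Delta X_k^i|_p=O(|d_k|+\omega_k)$. By (5.9), $\|\Delta a\|_2\le\|d\|_2+\ell\Omega$, and so $|\Delta Y|_p=O(\sqrt p\,K\Omega/\delta)$. Finally, $\Delta\zeta=\Delta R_\zeta$. Adding these estimates proves the lemma. **Q.E.D.**

### 5.3 Proof of Theorem 5.1

Let $k_0=\lfloor K/32\rfloor\ge2$. Consider a deterministic algorithm that uses fewer than $(k_0-1)(\ell+1)$ products. We construct a problem on which it fails.

*Step 1: Choice of the directions.* Give $u_k$ the *level* $(k-1)(\ell+1)$. Give $v_{kt}$ the level of $u_k$ plus $\min\{(t-\ell)_+,\ell+1\}$. By construction, the matrix is a sum of terms of two kinds. Those of the first kind involve no direction of positive level. Those of the second kind map a block $X$ to a multiple of $\mathbb E(w'X)w$, where the directions $w,w'$ have levels differing by at most 1.

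We construct an exact family and a nearby family, whose members carry tildes. The algorithm is run on the matrix $\tilde Q$ defined by the nearby family. Directions of level 0 are chosen first. Those of level $i$ are chosen after the $i$th query is made and before it is answered. The output counts as a last query, after which all remaining directions are chosen.

Let $N$ be a large multiple of $3^B$, where $B$ is the number of directions. To choose one more direction, partition $\{1,\dots,N\}$ into cells according to the values of the exact directions already chosen. Each cell has size divisible by 3. Consider the vectors in $[-1,2]^N$ that sum to zero on every cell and are orthogonal to every block of every query so far. They form a polytope containing 0. The number of its defining equations is at most some $B'$ depending only on $\ell$.

Let $\tilde w$ be a vertex of this polytope. All but at most $B'$ of its entries belong to $\{-1,2\}$. On a cell of size $3s$, the numbers $(\tilde w_i+1)/3\in[0,1]$ sum to $s$. We can therefore round the exceptional entries to $-1$ or 2 so that exactly $s$ entries of the cell equal 2. The resulting vector $w$ extends the exact family, and

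$$|w-\tilde w|_p\le3(B'/N)^{1/p}. \tag{5.15}$$

Every nearby direction of level at least $i$ is orthogonal to the blocks of the $i$th query. The answer to that query, whether for $\tilde Q$ or $\tilde Q^T$, thus involves only levels at most $i$. All answers are consequently consistent with the final matrix. In addition, every block of the output is orthogonal to $\tilde u_{k_0}$.

*Step 2: The error bound.* Let $G=Q-\tilde Q$, where $Q$ belongs to the exact family. By (5.15), $\|G\|\to0$ as $N\to\infty$, uniformly over all choices in Step 1. All directions have mean zero, and the $\zeta$ column involves none of them. Hence $Gx=G(\hat x-x^0)$. From here on, residuals and solution sets refer to $\tilde Q$.

Let $\|q'-q\|\le\delta/4$, write $R(x)=\min\{x,\tilde Qx+q'\}$, and suppose $\|R(x)\|<\delta/2$. Then (5.5) holds with

$$\pi=G(\hat x-x^0)+q-q'.$$

Lemma 5.2(a) gives $\|\hat x-x^0\|\le C_*(2+\|G\|\,\|\hat x-x^0\|)$. For $N$ sufficiently large, it follows that

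$$\|\hat x-x^0\|\le4C_*,\qquad \|\pi\|\le\delta. \tag{5.16}$$

Apply Lemma 5.3 to two such points at distance at most $\delta$. Since $\Delta\pi=G\Delta x$, this term can be absorbed for large $N$. We obtain

$$\|x-x'\|\le\kappa_0\|R(x)-R(x')\|,\qquad \kappa_0=O(\sqrt p\,K/\delta). \tag{5.17}$$

By invariance of domain, $R$ is an open map on the set $\{x\mid\|R(x)\|<\delta/2\}$.

Now suppose $\|R(x)\|\le\delta/4$. Let $z$ minimize the coercive function

$$\|R(z)\|+\|z-x\|/(2\kappa_0).$$

Then $\|R(z)\|\le\delta/4$. If $R(z)\ne0$, then for small $t>0$ there is a nearby $z'$ with $R(z')=(1-t)R(z)$. By (5.17), $\|z'-z\|\le\kappa_0t\|R(z)\|$, so $z'$ has a smaller objective value. This is impossible. Therefore $z\in P(q')$ and $\|z-x\|\le2\kappa_0\|R(x)\|$. We have shown that $(\tilde Q,q)$ has a stable error bound with constants $(2\kappa_0,\delta/4)$.

*Step 3: The algorithm fails.* Suppose the output $x$ satisfies $r(x)\le\nu/2$. The $\lambda$ row involves no directions, so it gives

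$$\lambda+\sum_k\gamma_k\ge K/2. \tag{5.18}$$

Evaluate (5.3) with the exact family. Since the blocks of $x$ are orthogonal to $\tilde u_{k_0}$,

$$c_{k_0}=\tfrac34\mathbb E\big((u_{k_0}-\tilde u_{k_0})(X^4_{k_0-1}+X^1_{k_0})\big).$$

By (5.15) and (5.16), $|c_{k_0}|\le1$ for large $N$. Lemma 5.2(b) then gives $\gamma_k=O(\delta)$ for all $k\ge k_0$.

For $k<k_0$, (5.7) gives $b_k\le4+O(\delta)$, and hence $g_k\le8+O(\delta)$. By (5.6) and (5.7), we also have $g_k\ge\gamma_k-|e_k|-O(\delta)$. Finally, $\lambda\le4+O(\delta)$. Therefore

$$\lambda+\sum_k\gamma_k\le8k_0+\|e\|_1+O(\delta K)\le K/4+O(\delta K).$$

For small $\delta$, this contradicts (5.18).

*Step 4: Normalization.* Fix $\delta$. Given $\ell$ and $p$, choose $N$ and then $H$ as required above. These choices precede all queries. By (5.4), we can also fix in advance a number $L=O(\sqrt p)$ with $L\ge\max\{1,\|\tilde Q\|\}$. Present the algorithm with $(\tilde Q/L,q/L,x^0)$.

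The initial residual is now $\nu/L$. By (4.1), the error bound holds with constants $2L\kappa_0$ and $\delta/(4L)=3\nu/L$. The problem thus belongs to $\mathcal L_p(C_1p\ell^2)$ for an absolute constant $C_1$. Again by (4.1), halving its residual would give an unscaled residual at most $\nu/2$, which Step 3 excludes. Hence

$$\mathcal N_p(C_1p\ell^2)\ge(k_0-1)(\ell+1)\ge\ell^3/96.$$

For $\kappa\ge64C_1p$, take $\ell=\lfloor(\kappa/(C_1p))^{1/2}\rfloor$. **Q.E.D.**

## 6 Concluding Remarks

We have shown that a stable error bound in a $p$-norm with $p>2$ is enough to accelerate the solution of an LCP, without monotonicity. The optimal exponent of its constant tends to $3/2$ as $p$ grows. The upper and lower bounds have the same structure: about $\kappa$ nonlinear stages, each costing about $\sqrt\kappa$ products.

For a fixed $p$, the exponents in (1.3) differ by $1/(2p-2)$, and we have not closed this gap. Theorem 5.1 concerns deterministic algorithms, finite $p$, and one halving of the residual. Its test problems have exponentially large dimension, and their matrices are not P-matrices. It therefore does not show that Theorem 4.1 or Corollary 4.1 is optimal. Whether the P-property allows a further improvement in the maximum norm is a natural next question.
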